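\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage{amsthm}

\def\R{\mathbf{R}}
\def\1{\mathbf{1}}
\def\ep{\epsilon}
\def\de{\delta}
\def\al{\alpha}
\def\ga{\gamma}
\newcommand{\la}{\lambda}
\newcommand{\av}[1]{\langle #1\rangle}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}

\begin{document}
\title{Lower bounds for enforcement in the mean field game of corruption with fast execution}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the mean field game of corruption of Kolokoltsov and Malafeyev the effort of the principal is constant.
We let the principal commit to a deterministic, bounded, time-dependent effort. In the limit of long horizons
and fast execution of the agents' decisions, we find explicitly the least average corruption compatible with
a given average effort. It is approached by periodic feedback rules, and the stationary solutions can miss it
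by an arbitrarily large factor. At interior points of the optimal curve a large finite execution rate $\la$
costs an additional effort of exact order $\la^{-2/3}$. For a principal who does not observe the population
and faces the worst equilibrium under small perturbations of the bribe, the same lower bound holds with the
coefficient of the social norm halved. This second bound is sharp for vanishing budgets and for budgets above
an explicit threshold.
\end{abstract}

\section{Introduction}

An official can be kept honest by the value of the job she would lose if caught. In the classical argument of
Becker and Stigler \cite{BS} this value comes from the wage. Niehaus and Sukhtankar \cite{NS} pointed out, and
confirmed empirically, that expected illegal income can play the same role; they called this the golden goose
effect. It is also known that uneven enforcement may outperform uniform enforcement, either because the response
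of offenders is not convex \cite{EPT} or because a concentrated effort tips a population from one equilibrium
to another \cite{KK}.

Mean-field games, introduced in \cite{LL} and \cite{HMC}, allow one to study these effects in a large population
of interacting optimizers. Kolokoltsov and Malafeyev \cite{KM} proposed such a game for corruption. Its agents are
honest, corrupt or demoted, and corruption is detected both by a principal and by the honest agents. They found
the stationary solutions for a constant effort of the principal, and suggested turning the principal into an
optimizer. Their paper \cite{KM2} treats a larger state space in the regime of fast execution of decisions and
builds time-dependent solutions near the stationary ones, the principal still being passive. Neumann \cite{Ne}
computed the stationary equilibria, including the mixed ones, of a simplified version of the game. Neumann and
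Seifried \cite{NeS} studied numerically a version with exogenous random audits. General frameworks for a principal
facing a mean field of agents are developed in \cite{EMP}, \cite{CW}, \cite{ACDL}. We know of no earlier bound on
what a time-dependent effort can achieve in the game of \cite{KM}.

We determine how far the stationary outcomes of \cite{KM} can be improved by a committed principal with a
deterministic strategy, when decisions are executed quickly and the horizon is long. The answer is an explicit
curve relating average effort to average corruption. To indicate the size of the effect, let $r$ be the rate at
which demoted agents are hired again and $q_{soc}$ the strength of the social norm. If bribes are large and the
effort is small, almost everybody is corrupt in the only stationary solution. An arbitrarily small average effort,
properly timed, brings the average corruption below $r/q_{soc}$ in every equilibrium, provided execution is fast
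enough. A principal who cannot observe the population can still bring it below $2r/q_{soc}$.

Several of our tools have known origins. The optimal strategies exploit the golden goose effect. The factor $2$
above is the risk-dominance threshold of the perfect foresight dynamics of Matsui and Matsuyama \cite{MM}.
Hofbauer and Sorger \cite{HS} obtained equilibria of such dynamics by maximizing a potential. We have no potential
for the present game, so we apply their idea to its fast part only and couple it with a fixed point argument for
the slow part. The exponent $2/3$ arises from the same balance as in M\"uller's model of microstructure \cite{Mu}.

Section 2 sets up the problem, Section 3 states four theorems, and Section 4 comments on their meaning and limits.
Each of the remaining sections proves one theorem.

\section{The model and the problem of the principal}

We recall the game of \cite{KM}. An agent is honest ($H$), corrupt ($C$) or in a reserved job ($R$), and earns
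$w_H$, $w_C$ or $w_R$ per unit of time. A decision to move between $H$ and $C$ is executed at rate $\la$.
A corrupt agent is detected at rate $b+q_{soc}x_H$, where $b$ is the effort of the principal and
$x=(x_H,x_C,x_R)$ is the distribution of the agents. She then pays a fine $f$ and moves to $R$, from where she
returns to $H$ at rate $r$. An honest agent is drawn into corruption at rate $q_{inf}x_C$. We abbreviate
\[
s=q_{soc}, \qquad q=q_{inf},
\]
and assume throughout that $\la,r>0$, that $f,s,q\ge 0$ and that $w_C>w_H>w_R\ge 0$.

The distribution and the optimal payoffs $g$ on a time interval $[0,T]$ satisfy
\begin{equation}
\label{kin}
\left\{
\begin{aligned}
& \dot x_R=(b+sx_H)x_C-rx_R,\\
& \dot x_H=rx_R-\la(x_Hu_H-x_Cu_C)-qx_Hx_C,\\
& \dot x_C=-(b+sx_H)x_C+\la(x_Hu_H-x_Cu_C)+qx_Hx_C,
\end{aligned}
\right.
\end{equation}
\begin{equation}
\label{hjb}
\left\{
\begin{aligned}
& \dot g(R)+w_R+r(g(H)-g(R))=0,\\
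& \dot g(H)+w_H+\la(g(C)-g(H))^++qx_C(g(C)-g(H))=0,\\
& \dot g(C)+w_C+\la(g(H)-g(C))^+-(b+sx_H)(f+g(C)-g(R))=0,
\end{aligned}
\right.
\end{equation}
with $x(0)$ given and $g=0$ at time $T$. Here $y^{\pm}=\max(\pm y,0)$.

Let $b(t)\ge 0$ be bounded and measurable. A {\it solution}, or equilibrium, consists of Lipschitz functions $x,g$
and measurable controls $u_H,u_C$ with values in $[0,1]$ such that, almost everywhere, \eqref{kin} and \eqref{hjb}
hold, $(u_H,u_C)=(1,0)$ when $g(C)>g(H)$, and $(u_H,u_C)=(0,1)$ when $g(C)<g(H)$. Thus indifferent agents may mix.

The main parameter is the bribe measured against the loss from detection:
\begin{equation}
\label{alpha}
\al=\frac{w_C-w_H}{F}, \qquad F=f+\frac{w_H-w_R}{r}.
\end{equation}
The classifying parameter of \cite{KM} is $\bar x=(\al-b)/s$. By Theorem 3.1 of that paper, for a constant
$b\in(0,\al-s)$ the stationary problem has exactly one solution. In it corruption is optimal and
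$x_C=r(1-x_H)/(r+b+sx_H)$. The second equation of \eqref{kin} gives $x_H\le r/\la$ there, so
\begin{equation}
\label{stat}
x_C\to \frac{r}{r+b} \quad \text{as } \la\to\infty .
\end{equation}
We use this fact only for comparison.

Fix a maximal effort $M>\al$; its value will not affect the answers. Before the game the principal commits to a
strategy of one of two kinds. A {\it schedule} is a measurable function $b(t)$ with values in $[0,M]$.
A {\it feedback rule} is a function $b(t,x_H)$ with values in $[0,M]$, measurable in $t$ and uniformly Lipschitz
in $x_H$. Under a feedback rule each agent, being negligible, takes $b(t)=b(t,x_H(t))$ as given. In both cases
solutions exist by the Kakutani--Fan--Glicksberg theorem, since $x$ and $g$ depend continuously on the controls
in the weak-$*$ topology and the sets of best responses are convex. Solutions need not be unique.

The principal may also be slightly wrong about the bribe. For $0\le\ep\le\al$, an {\it $\ep$-perturbed solution}
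is a solution of the game in which $w_C$ is replaced by $w_H+F\al(t)$, where $\al(t)$ is some measurable function,
known to the agents, with $|\al(t)-\al|\le\ep$. Every solution is an $\ep$-perturbed solution.

We write $\av{y}=T^{-1}\int_0^Ty(t)\,dt$. Our objective is the smallest average corruption $\av{x_C}$ that can be
obtained with a given average effort, or budget, $\av{b}$.

\section{Results}

For $\sigma\ge0$ and $B\ge0$ define
\begin{equation}
\label{psi}
\Psi_\sigma(p)=(1-p)\left(\frac{r\al}{r+\al p}-\sigma\right)=\frac{r(r+\al)}{r+\al p}-r-\sigma(1-p),
\end{equation}
\begin{equation}
\label{curve}
C_\sigma(B)=\min\{p\in[0,1]: \Psi_\sigma(p)\le B\}.
\end{equation}
The function $\Psi_\sigma$ is convex for $p>-r/\al$ and vanishes at $p=1$. It is positive and strictly decreasing
on $[0,C_\sigma(0))$, where
\begin{equation}
\label{zero}
C_\sigma(0)=\min\left(1,\Big(\frac r\sigma-\frac r\al\Big)^+\right)
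\end{equation}
and $r/0=\infty$. So $C_\sigma$ is continuous, and it vanishes exactly for $B\ge\al-\sigma$.

All statements below hold for every initial distribution. Constants and thresholds do not depend on that
distribution, on $\la$ or on $T$. The first bound applies to any effort, however it was generated, and does not
use the restriction $b\le M$.

\begin{theorem}
\label{thlow}
There is a constant $K$ such that for $\la\ge r$ and $T\ge2$ every solution satisfies
\begin{equation}
\label{low}
\av{b}\ge\Psi_s(\av{x_C})-\frac{\al(r+\al)}{\la}-K\frac{\log T}{T}.
\end{equation}
In particular, $\av{x_C}\ge C_s(\av b)-o(1)$ as $\la,T\to\infty$.
\end{theorem}

In the worst case a schedule can count on only half of the social norm.

\begin{theorem}
\label{thhalf}
There is a constant $K$ with the following property. For each $\eta>0$, all sufficiently large $\la$ and $T$,
and every schedule $b$ (which may depend on $\la$ and $T$), there is a $K\la^{-1/8}$-perturbed solution with
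\[
\av{x_C}\ge C_{s/2}(\av b)-\eta .
\]
\end{theorem}

Next we show that these bounds are attained. Put
\[
B_1=\big(\Psi_{s/2}(C_s(0))\big)^+ .
\]
Then $B_1\le s/2$, and $B_1=0$ if $s\le r\al/(r+\al)$ or $s\ge2\al$.

\begin{theorem}
\label{thup}
Let $B\ge0$ and $\eta>0$. There is $\ep>0$ such that the following holds for all sufficiently large $\la$ and $T$.

(i) There is a feedback rule under which every $\ep$-perturbed solution satisfies
\[
\av b\le B+\eta, \qquad \av{x_C}\le C_s(B)+\eta .
\]

(ii) If $B=0$ or $B\ge B_1$, there is a schedule with $\av b\le B+\eta$ under which every $\ep$-perturbed
solution satisfies
\[
\av{x_C}\le C_{s/2}(B)+\eta .
\]

Both strategies are periodic in time after an initial interval of bounded length.
\end{theorem}

The last theorem gives the price of a finite execution rate.

\begin{theorem}
\label{thrate}
Let $0<p<C_s(0)$. There is a constant $K$, depending also on $p$, such that the following holds for $\la\ge K$
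and $T\ge\la^2$.

(i) Every solution with $b\le M$ and $\av{x_C}\le p$ has
\[
\av b\ge\Psi_s(p)+K^{-1}\la^{-2/3}.
\]

(ii) There is a feedback rule of period $\la^{-1/3}$ under which every solution has $\av{x_C}\le p$ and
\[
\av b\le\Psi_s(p)+K\la^{-2/3}.
\]
\end{theorem}

\begin{remark}
We have
\[
C_s(B)\le C_{s/2}(B)\le C_0(B)=\frac{r}{r+B}\Big(1-\frac B\al\Big)^+ .
\]
So the stationary level \eqref{stat} is never optimal for $0<B<\al-s$. As $B\to0$ it tends to $1$, while
$C_s(B)<r/s$. The ratio is therefore unbounded over the parameters of the model. For example, take $r=1$, $s=20$,
$\al=100$. The limiting levels of corruption at a vanishing budget are $1$ for the stationary solution, $0.09$ for
the best guarantee of a schedule, and $0.04$ for the best feedback rule.
\end{remark}

\begin{remark}
The effort realized in a solution under a feedback rule is itself a schedule admitting that solution.
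Hence schedules also attain $C_s(B)$ if the principal may choose the equilibrium. Observation of the population
is needed only to exclude the other equilibria.
\end{remark}

\section{Discussion}

The optimal feedback rule alternates short windows of tolerance, in which $b=0$, with windows of deterrence.
In a window of tolerance nearly all agents are corrupt, so that nobody is left to report them. In a window of
deterrence nearly all are honest, so that the social norm acts at full strength. Almost nobody is ever caught.
If tolerance takes a fraction $p$ of the time, the safe illegal income raises the loss from detection from $F$
to $F(1+\al p/r)$. The detection rate needed for deterrence then drops from $\al$ to $r\al/(r+\al p)$, and the
norm supplies $s$ of it for free. This explains \eqref{psi}. The coefficient $q_{inf}$ does not enter, because an
unwanted change of state is undone quickly.

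The halving of the norm has an equally simple meaning. If an honest population starts turning corrupt, a typical
agent executes her decision when half of the others are still honest. A principal who does not notice the
movement must deter this agent with the help of $s/2$ only.

These conclusions rely on commitment, on a cost that is linear in the effort, and on fast execution. They concern
the mean-field limit and strategies without randomization. They also leave two questions on schedules open.
For $0<B<B_1$ we have not found the best guarantee. It lies between $C_{s/2}(B)$ and $C_{s/2}(0)$, which differ by
at most $r/s$. Nor do we know whether the vanishing perturbation in Theorem \ref{thhalf} can be removed.

\section{Proof of Theorem \ref{thlow}}

We begin with a reduction that serves in all the proofs, so we allow perturbed solutions. Let $\la\ge r$.
The letter $K$ and the symbol $O(\cdot)$ stand for constants that may change from line to line. Unless stated
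otherwise they depend only on $r,\al,s,q$, and on $M$ when $b\le M$ is assumed. Put
\[
h=x_H,\quad c=x_C,\quad m=h+c,\quad a=b+sh,
\]
\[
\ell=\frac{f+g(H)-g(R)}{F},\qquad z=\la\,\frac{g(C)-g(H)}{F},\qquad L=\ell+\frac z\la,
\]
and define $u\in[0,1]$ by $um=u_Hh+(1-u_C)c$. Then \eqref{kin} and \eqref{hjb} become
\begin{equation}
\label{fw}
\dot m=r(1-m)-ac,\qquad \dot c=\la(um-c)+(qh-a)c,
\end{equation}
\begin{equation}
\label{ell}
\dot\ell=r(\ell-1)-z^+-qcz/\la,\qquad \ell(T)=f/F\in[0,1),
\end{equation}
\begin{equation}
\label{zeq}
\dot z/\la=z-\phi,\qquad \phi=\al(t)-aL-qcz/\la,\qquad z(T)=0,
\end{equation}
together with the condition
\begin{equation}
\label{sign}
u=1 \text{ where } z>0,\qquad u=0 \text{ where } z<0.
\end{equation}
Conversely, a solution of this system gives a solution of the game, with $u_H=u$, $u_C=1-u$ and $g(R)$ found from
the first line of \eqref{hjb}. Direct differentiation, using $uz=z^+$, gives
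\begin{equation}
\label{Leq}
\dot L=(r+a)L-r-\al(t)-(z^-+rz/\la)\le(r+a)L-r-\al(t),
\end{equation}
\begin{equation}
\label{id}
\frac{d}{dt}\Big(m\ell+\frac{cz}{\la}\Big)=r\ell-rm-\al(t)c .
\end{equation}
Integrating backward from $T$, we get $L\ge0$ from \eqref{Leq}, then $z\le\sup\al(t)$ from \eqref{zeq}, and then
$\ell\le K$ from \eqref{ell}. Hence, whatever the size of $b$,
\begin{equation}
\label{apr}
0\le L\le K,\qquad -K/\la\le\ell\le K,\qquad z\le\sup\al(t).
\end{equation}

Now let $\al(t)=\al$. The function $m\ell+cz/\la=h\ell+cL$ is bounded, so \eqref{id} and $z\le\al$ give
\begin{equation}
\label{meanL}
\av L\le\av m+\frac\al r\av c+\frac\al\la+\frac KT .
\end{equation}
By \eqref{Leq} we have $r+a\ge(\dot L+r+\al)/(L+1/T)$. Averaging and using \eqref{apr}, we obtain
\begin{equation}
\label{meana}
r+\av a\ge(r+\al)\Big\langle\frac1{L+1/T}\Big\rangle-K\frac{\log T}T .
\end{equation}
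By Jensen's inequality, \eqref{meanL} and $m\le1$, the right-hand side is at least
\[
\frac{r+\al}{1+\al\av c/r}-\frac{\al(r+\al)}\la-K\frac{\log T}T .
\]
Since $\av a\le\av b+s(1-\av c)$, this proves \eqref{low}. \qed

\medskip
We record three facts for the following sections, where always $b\le M$. First, \eqref{zeq} now gives $z\ge-K$,
so $z,\phi,\dot m,\dot\ell$ are bounded. Second, for $t<t_1$,
\begin{equation}
\label{zrep}
z(t)=\la\int_t^{t_1}e^{-\la(t'-t)}\phi(t')\,dt'+e^{-\la(t_1-t)}z(t_1).
\end{equation}
So if $\phi\ge\de>0$ on an interval, then $z>0$ there except on a final piece of length $O(1/\la)$, with a constant
depending on $\de$. The same holds with the signs reversed. Third, define $v$ by
\begin{equation}
\label{veq}
\dot v=\la(u-v),\qquad v(0)=c(0)/m(0),
\end{equation}
with $v(0)=0$ if $m(0)=0$. The derivative of $c-mv$ equals $-\la(c-mv)+O(1)$, and therefore
\begin{equation}
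\label{cv}
c=mv+O(1/\la),\qquad h=m(1-v)+O(1/\la).
\end{equation}
This last fact holds for any control $u$, optimal or not.

\section{Proof of Theorem \ref{thhalf}}

Put $\ga=\la^{-1/8}$ and cut $[0,T]$ into cells $I_j$ of equal length $\tau\in[\ga^2,2\ga^2]$. Call a Lipschitz
function $v$ {\it admissible} if both $v$ and its control $u=v+\dot v/\la$ take values in $[0,1]$.
Its moments on a cell are
\[
\mu^j(v)=\frac1\tau\int_{I_j}(v,\,bv,\,v^2)\,dt\in\R^3 .
\]
Let $Y_j$ be the convex hull of the moments of all admissible functions on $I_j$. It is compact by the
Arzel\`a--Ascoli theorem. Its points satisfy $0\le y_3\le y_1\le1$ and $0\le y_2\le M$.

\medskip
{\it Step 1: an averaged equilibrium.} Regard $y=(y^j)\in\prod_jY_j$ as a step function $(y_1,y_2,y_3)$ of time.
Define $\hat m,\hat\ell$ by
\begin{equation}
\label{hat}
\frac{d\hat m}{dt}=r(1-\hat m)-k\hat m,\quad \hat m(0)=m(0),\qquad
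\frac{d\hat\ell}{dt}=r(\hat\ell-1)-\rho,\quad \hat\ell(T)=f/F,
\end{equation}
where
\[
k=y_2+s\hat m(y_1-y_3),\qquad \rho=\al y_1-k\hat\ell .
\]
Then $0\le\hat m\le1$, $0\le k\le K$ and $0\le\hat\ell\le1+\al/r$. Both functions are $K$-Lipschitz, and
$\hat\ell\ge1/K$ on $[0,T-1]$. Let $m_j,\ell_j$ be their values at the left end of $I_j$. These depend continuously
on $y$, and so do the linear forms
\[
\Phi_j(\xi)=\al\xi_1-\ell_j\big(\xi_2+sm_j(\xi_1-\xi_3/2)\big).
\]
By Kakutani's theorem there is a $y$ such that, for each $j$, $y^j$ maximizes $\Phi_j$ on $Y_j$. We fix this $y$.

\medskip
{\it Step 2: convex combinations can be realized.} We claim that for any initial value in $[0,1]$ there is an
admissible $v$ on $I_j$ with this initial value and
\begin{equation}
\label{real}
|\mu^j(v)-y^j|\le K\ga^2 .
\end{equation}
We use a standard sampling argument. The point $y^j$ is the expectation of $\mu^j(V)$ for some random admissible
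function $V$. Cut $I_j$ into $J=\lceil\la^{1/2}\rceil$ equal pieces and use an independent copy of $V$ on each
piece. The moments of the resulting discontinuous function have mean $y^j$ and variance $O(1/J)$. So for some
realization they are within $O(\ga^2)$ of $y^j$.

Let $v$ start from the given value and use on each piece the control of the corresponding copy. The difference
between $v$ and that copy decays at rate $\la$. Hence the moments change by $O(J/(\la\tau))=O(\ga^2)$, which
proves \eqref{real}.

\medskip
{\it Step 3: a variational problem.} Among admissible functions on $[0,T]$ with the initial value in \eqref{veq},
let $v$ maximize
\[
W(v)=\sum_j\Big(\Phi_j(\mu^j(v))-|\mu^j(v)-y^j|^2\Big).
\]
A maximizer exists by compactness; let $u$ be its control. Replace $u$ on one cell $I_j$ by the control from
Step 2. The earlier terms of $W$ do not change. After $I_j$ the path changes by at most $1/\la$ in $L^1$, so the
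later terms change by $O(1/(\la\tau))$ in total. By maximality, the $j$th term of $W(v)$ is at least
$\Phi_j(y^j)-K\ga^2$. Since $\Phi_j(\mu^j(v))\le\Phi_j(y^j)$, we conclude that
\begin{equation}
\label{close}
|\mu^j(v)-y^j|\le K\ga\quad\text{for all } j.
\end{equation}

On $I_j$ define
\[
\phi=\al-\ell_j(b+sm_j(1-v))-2(\mu^j(v)-y^j)\cdot(1,b,2v).
\]
By \eqref{close},
\begin{equation}
\label{phihat}
\phi=\al-\hat\ell\,(b+s\hat m(1-v))+O(\ga).
\end{equation}
Let $z$ solve $\dot z/\la=z-\phi$ with $z(T)=0$, so that $|z|\le K$. A variation $\de u$ of the control produces
the first variation
\[
\frac1\tau\int_0^T\phi\,\de v\,dt=\frac1\tau\int_0^Tz\,\de u\,dt
\]
of $W$. Hence the maximizer satisfies \eqref{sign}.

\medskip
{\it Step 4: an exact solution.} Define $m,c$ by \eqref{fw} with this control $u$. Then define $\ell$ by
\eqref{ell}, and put
\[
\al(t)=\phi+aL+qcz/\la .
\]
Now \eqref{fw}--\eqref{sign} hold exactly. By \eqref{cv} and \eqref{phihat}, we shall have $\al(t)=\al+O(\ga)$
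once we show that
\begin{equation}
\label{track}
m=\hat m+O(\ga),\qquad \ell=\hat\ell+O(\ga).
\end{equation}

We use the following observation. Suppose $\dot\zeta=-\kappa(t)\zeta+\psi$ and $\zeta(0)=0$, where
$r\le\kappa\le K$, $|\psi|\le K$, and the mean of $\psi$ on each cell is $O(\ga)$. Then $\zeta=O(\ga)$ uniformly
in $T$. Indeed, the kernel in the variation of constants formula decays exponentially and changes by a factor
$1+O(\tau)$ within a cell.

By \eqref{cv}, the difference $\zeta=m-\hat m$ satisfies such an equation with
\[
\kappa=r+bv+s(m+\hat m)v(1-v),
\]
\[
\psi=\hat m(y_2-bv)+s\hat m^2(y_1-y_3-v+v^2)+O(1/\la).
\]
The cell means of $\psi$ are $O(\ga)$ by \eqref{close}. This gives the first part of \eqref{track}.

Next, $\la^{-1}\frac d{dt}(vz)=z^+-v\phi$. Together with \eqref{close} and \eqref{phihat} this gives
\begin{equation}
\label{rent}
\frac1\tau\int_{I_j}z^+dt=\rho(t)+O(\ga),\qquad t\in I_j .
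\end{equation}
The difference $\zeta=\ell-\hat\ell$ satisfies $\dot\zeta=r\zeta+\rho-z^++O(1/\la)$ and $\zeta(T)=0$.
The observation, applied in reversed time, completes \eqref{track}. We have constructed a $K\ga$-perturbed solution.

\medskip
{\it Step 5: its level of corruption.} Almost everywhere,
\[
\frac1\la\frac d{dt}(vz^+)=z^+-\1_{z>0}\,v\phi,\qquad \frac1{2\la}\frac d{dt}v^2=uv-v^2 .
\]
Moreover $\1_{z>0}\,v\phi\le\al uv+O(\ga)$. Averaging over a cell and using \eqref{close} and \eqref{rent}, we get
\begin{equation}
\label{rho}
-K\ga\le\rho\le\al y_3+K\ga .
\end{equation}
The constant function $1$ is admissible on $I_j$. Its moments are $(1,b_j,1)$, where $b_j$ is the mean of $b$
on $I_j$. The maximality of $y^j$ therefore gives, on $I_j$,
\[
\al-\ell_jb_j-\ell_jsm_j/2\le\Phi_j(y^j)=\rho-\ell_jsm_jy_3/2+O(\ga).
\]
Let $[0,T']$ be the union of the cells contained in $[0,T-1]$. On these cells we may divide by $\ell_j$.
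Using $m_j\le1$ and \eqref{rho}, we obtain
\[
b_j\ge\frac{\al-\rho}{\hat\ell}-\frac s2(1-y_3)-K\ga
\ge(\al-\rho)\Big(\frac1{\hat\ell}-\frac s{2\al}\Big)-K\ga .
\]
Put $\hat p=r(\hat\ell-1)/\al\le1$. By \eqref{hat} we have $\rho=\al\hat p-d\hat\ell/dt$, so the last product equals
\[
\Psi_{s/2}(\hat p)+\frac d{dt}\Big(\log\hat\ell-\frac{s\hat\ell}{2\al}\Big).
\]
Let $p_0$ be the mean of $\hat p$ on $[0,T']$ and put $\omega=\ga+1/T$. Jensen's inequality gives
\[
\av b\ge\Psi_{s/2}(p_0)-K\omega .
\]
By \eqref{rho} we have $p_0\ge-K\omega$, so the same inequality holds with $p_0^+$ in place of $p_0$.
By \eqref{id} and \eqref{track} we have $p_0^+\le\av c+K\omega$. Hence
\[
\av c\ge C_{s/2}(\av b+K\omega)-K\omega .
\]
The theorem follows from the uniform continuity of $C_{s/2}$. \qed

\section{Proof of Theorem \ref{thup}}

Our strategies have parameters $p\in[0,1)$, $A\in[0,M]$, $T_1$ and $n$. On $[0,T_1]$ we put $b=M$. After that,
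time is divided into periods of length $P=(n+n^2)/\la$. Each period consists of three consecutive windows:
\begin{itemize}
\item a {\it raid} of length $n/\la$, with $b=M$;
\item a {\it deterrence window} of length $(1-p)n^2/\la$, with $b=(A-sx_H)^+$ for the feedback rule and $b=A$
for the schedule;
\item a {\it tolerance window} of length $pn^2/\la$, with $b=0$.
\end{itemize}
Put $A_*(m)=A$ for the feedback rule and $A_*(m)=A+sm/2$ for the schedule. Square brackets denote averages over
one period.

\begin{lemma}
\label{lem}
Fix $\de>0$. Let $n$ be large, and then let $\ep+1/\la$ be small enough. In every complete period of an
$\ep$-perturbed solution the following holds, where $\ell,m$ are taken at any moment of the period and the
constants may depend on $\de$.

(a) If $s\ell\le\al-\de$, then $[z^+]\ge\al p-O(1/n)$.

(b) If $M\ell\ge\al+\de$ and $A=0$, then $[ac]=O(1/n)$.

(c) If $M\ell\ge\al+\de$ and $A_*(m)\ell\ge\al+\de$, then
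\[
[ac]=O(1/n),\qquad [c]\le p+O(1/n),\qquad [z^+]\le\al p+O(1/n),
\]
and for the feedback rule $[b]\le(1-p)(A-sm)^++O(1/n)$.
\end{lemma}

\begin{proof}
Let $\theta\in[0,n+n^2]$ be the time since the start of the period, multiplied by $\la$. Fix $n$ and take any
sequence of periods of perturbed solutions with $\ep+1/\la\to0$. Along a subsequence, $\ell$ and $m$ converge to
constants with $\ell\ge0$, the functions $v,z$ converge uniformly, and $u$ converges weakly. The limit satisfies
\eqref{sign}, $-K\le z\le\al$, $c=mv$, $h=m(1-v)$ and
\begin{equation}
\label{frozen}
v'=u-v,\qquad z'=z-\al+\ell\,a(\theta,v),
\end{equation}
where $a(\theta,v)=b+sm(1-v)$ and $b$ is given by the strategy. The hypotheses of the lemma and all the averages
pass to this limit. So it suffices to prove the estimates for \eqref{frozen}; they then hold for small $\ep+1/\la$
with an additional error $1/n$.

(a) In the tolerance window $\al-\ell a\ge\de$. So $z>0$ there except on a final piece of length $O(1)$, and the
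integral of $1-v$ over the window is $O(1)$. By \eqref{frozen} the integral of $z$ over the window is
$\al pn^2+O(1)$.

(b) Assume $M\ell\ge\al+\de$. We prove, for any $A$, that
\begin{equation}
\label{nomix}
\int av\,d\theta=O(n)\quad\text{over each window on which } b=0 \text{ identically}.
\end{equation}
This implies (b), since the raid has length $n$.

For large $n$ we have $z<0$ in the first half of the raid, so $v(n/2)\le e^{-n/2}$. Consider
\[
E=z^+-zv+U_\theta(v),\qquad U_\theta(v)=\int_0^v(\al-\ell a(\theta,w))\,dw .
\]
Inside each window $E'=(u-v)(z'-z+\al-\ell a)=0$. From one window to the next the function $a(\theta,\cdot)$ can
only decrease, so $E$ can only increase. Since $z^+-zv\ge0$, it follows that $E\ge-Ke^{-n/2}$ for $\theta\ge n/2$.

Take a window with $b=0$. There $a=sm(1-v)$, and \eqref{nomix} is trivial if $sm\le1/n$. Assume $sm>1/n$.
At a zero of $z$ in this window we have $U_\theta(v)=E$, and therefore
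\[
-vz'=v(\al-\ell a)=U_\theta(v)+\ell smv^2/2\ge\ell smv^2/2-Ke^{-n/2}.
\]
Put $\nu=e^{-n/5}$. As $\ell\ge\al/M$, for large $n$ we get $z'<0$ at each zero of $z$ where $v>\nu$.
So on each component of the set $\{v>\nu\}$ in the window, $z$ vanishes at most once, passing from positive to
negative values. On such a component $v$ first obeys $v'=1-v$ and then $v'=-v$, where either part may be empty.
Hence the integral of $v(1-v)$ over the component is at most $\int|v'|\,d\theta\le2$.

Since $v'\ge-v$, a component on which $v$ exceeds $\sqrt\nu$ has length at least $n/10$, unless it reaches the
end of the window. There are thus at most $10n+1$ such components. Outside them $v\le\sqrt\nu$. This proves
\eqref{nomix}.

(c) Let $\theta_1$ be the end of the deterrence window. We claim that $z<0$ up to the time $\theta_1-O(1)$.
For the feedback rule this is clear, since $\al-\ell a\le-\de$ before $\theta_1$. For the schedule we use
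$b\ge A$ and the inequality $1-v(\theta')\ge(1-v(\theta))e^{\theta-\theta'}$ for $\theta'\ge\theta$.
Inserted into \eqref{zrep}, they give
\[
z(\theta)\le\al-\ell A-\ell sm\,\frac{1-v(\theta)}2+Ke^{\theta-\theta_1}.
\]
This is negative when $v(\theta)\le\nu$ and $\theta_1-\theta$ exceeds a constant. We know that $z<0$ up to the
time $n/2$ and that $v(n/2)<\nu$. So $v$ keeps decreasing, and the claim follows.

Consequently the integrals of $v$ and $z^+$ over $[0,\theta_1]$ are $O(1)$. Together with $z\le\al$ and with
\eqref{nomix} for the tolerance window, this gives all the estimates in (c).
\end{proof}

We apply the lemma in two situations. In each we first choose $\de$ small, then $T_1$ and $n$ large, then
$\ep+1/\la$ small, and finally $T$ large. We always require $(1-\de)M\ge\al+\de$. Let $t_0=T_1<t_1<\cdots$ be the
ends of the periods. Within one period $\ell$ and $m$ change by $O(P)$, which we may assume to be less than $\de/4$.

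By \eqref{ell} we have $\dot\ell\le r(\ell-1)+K/\la$. Hence
\begin{equation}
\label{ellone}
\ell\ge1-\de\quad\text{on }[0,T-T_1].
\end{equation}
It follows that $\phi\le-\de/2$ on $[0,T_1]$. So $z<0$ there except on a final piece of length $O(1/\la)$, and
$\int_0^{T_1}c\,dt\to0$ as $\la\to\infty$. By \eqref{fw}, $m(T_1)\ge1-\de$.

This last inequality is preserved by any period in which $[ac]=O(1/n)$. Indeed, in such a period
\begin{equation}
\label{mstep}
m(t_{j+1})-m(t_j)\ge P\big(r(1-m(t_j))-O(1/n)\big),
\end{equation}
and the right-hand side is positive if $m(t_j)\le1-\de/2$.

\medskip
{\it First situation.} Put $\ell_p=1+\al p/r$ and suppose that
\begin{equation}
\label{cond}
A_*(1)\ell_p>\al,\qquad\text{and either } p=0 \text{ or } s\ell_p<\al .
\end{equation}
Take $\de$ so small that $A_*(1-\de)(\ell_p-\de)\ge\al+\de$, and that $s\ell_p\le\al-\de$ if $p>0$.

We claim that $\ell\ge\ell_p-\de$ on $[T_1,T-T_1]$. For $p=0$ this is \eqref{ellone}. For $p>0$, whenever
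$\ell(t_{j+1})\le\ell_p-\de/2$, part (a) and \eqref{ell} give
\[
\ell(t_j)-\ell(t_{j+1})\ge P\big(r(\ell_p-\ell(t_{j+1}))-O(1/n)\big)\ge Pr\de/4 .
\]
So, going backward from $T$, the function $\ell$ exceeds $\ell_p-\de/2$ within a time $K/\de\le T_1$ and never
falls below $\ell_p-\de$ afterwards. This proves the claim.

By induction on $j$, using \eqref{mstep}, we now have $m(t_j)\ge1-\de$ and the conclusions of (c) for all periods
in $[T_1,T-T_1]$. Hence, up to arbitrarily small errors, $\av c\le p$, and $\av b$ is at most $(1-p)(A-s)^+$ for
the feedback rule and $(1-p)A$ for the schedule.

To prove (i), take $p=0$ if $C_s(B)=0$. Otherwise take $p$ slightly below $C_s(B)$; then $\Psi_s(p)>0$, so
$s\ell_p<\al$. In both cases take $A$ slightly above $\al/\ell_p$. Then \eqref{cond} holds, and the average effort
is at most $\Psi_s(p)^+$, and hence at most $B$, up to an arbitrarily small error.

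Now let $B\ge B_1$, which means that $C_{s/2}(B)\le C_s(0)$. Take $p=0$ if $C_{s/2}(B)=0$, and otherwise take $p$
slightly below $C_{s/2}(B)$. Take $A$ slightly above $(\al/\ell_p-s/2)^+$. Then \eqref{cond} holds for the
schedule, and (ii) follows for these $B$ in the same way.

\medskip
{\it Second situation.} It remains to prove (ii) for $B=0<B_1$, in which case $0<s<2\al$. Use the schedule with
$p=A=0$, which consists of raids only. Its average effort is at most $M/n+O(T_1/T)$. By (b), \eqref{ellone} and
\eqref{mstep}, we have $m(t_j)\ge1-\de$ for all $t_j\le T-T_1$.

Fix a small $\de'>0$, and take $\de\le\de'$ so small that
\[
(2\al/s+\de')\,s(1-\de)/2\ge\al+\de .
\]
If $\ell(t_j)\ge2\al/s+\de'$ for a period in $[T_1,T-T_1]$, then (c) gives $[z^+]=O(1/n)$. Since $2\al/s>1$,
equation \eqref{ell} then yields $\ell(t_{j+1})-\ell(t_j)\ge Pr\de'/2$. So $\ell$ keeps growing at a linear rate.
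Since $\ell\le K$, this can only happen within a bounded distance from $T$. Averaging \eqref{id}, we get for
large $T$
\[
\al\av c\le r\av{\ell-m}+\ep+K/T\le r(2\al/s-1)+O(\de').
\]
Also $\av c\le1$. By \eqref{zero}, $\av c\le C_{s/2}(0)+O(\de')$. \qed

\section{Proof of Theorem \ref{thrate}}

Here $\al(t)=\al$, and constants may depend on $p$. Recall that $\ell_p=1+\al p/r$. The assumption on $p$ gives
$s\ell_p<\al$ and $\Psi_s'(p)<0$.

\medskip
(i) We insert into \eqref{meana} the identity
\[
\frac1y=\frac1{\ell_p}-\frac{y-\ell_p}{\ell_p^2}+\frac{(y-\ell_p)^2}{y\ell_p^2},\qquad y=L+\frac1T .
\]
Using \eqref{meanL}, $T\ge\la^2$ and $\av a\le\av b+s(1-\av c)$, we get
\[
\av b-\Psi_s(p)\ge\frac{\av{(L-\ell_p)^2}+\av{1-m}}K-\Psi_s'(p)(p-\av c)-\frac K\la .
\]
The term $-\Psi_s'(p)(p-\av c)$ is nonnegative. So it suffices to prove that
\[
G=\av{(L-\ell_p)^2}+\av{1-m}+1/\la
\]
is at least $K^{-1}\la^{-2/3}$. We show that a small $G$ forces the switches of $v$ to be both rare and frequent.

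By \eqref{fw} we have $\av{ac}\le KG$. By \eqref{cv} we have $|c-v|\le1-m+K/\la$, so also $\av{av}\le KG$.
Since $\phi=0$ almost everywhere on the set $\{z=0\}$,
\[
\frac1\la\frac d{dt}(vz^-)=(1-u)v\phi\ge\al(1-u)v-Kav-K/\la .
\]
Hence $\av{(1-u)v}\le KG$. Now $(\dot v)^-\le\la(1-u)v$ and $v(1-v)=(1-u)v+v\dot v/\la$. Therefore
\begin{equation}
\label{rare}
\av{|\dot v|}\le K\la G,\qquad \av{v(1-v)}\le KG .
\end{equation}
The expression $(p-v)^2+v(1-v)$ is affine in $v$, so it is at least $\min(p,1-p)^2$. Thus
\begin{equation}
\label{far}
\av{|p-v|}\ge\min(p,1-p)^2-KG .
\end{equation}

Put $Z=m\ell+cz/\la-\ell_p$. By \eqref{id},
\[
\dot Z=\al(p-v)+\psi,\qquad \psi=r(\ell-\ell_p)+r(1-m)+\al(v-c).
\]
The definition of $G$ gives $\av{Z^2}+\av{\psi^2}\le KG$. For $0<\tau\le1$ and $t\le T-\tau$, integration of
$\dot Z$ over $[t,t+\tau]$ gives
\[
\al|p-v(t)|\le\frac{|Z(t)|+|Z(t+\tau)|}\tau+\frac1\tau\int_t^{t+\tau}|\psi|\,dt'+\al\int_t^{t+\tau}|\dot v|\,dt' .
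\]
Average over $t$, take $\tau=\la^{-1/3}$, and use \eqref{rare} and \eqref{far}. The result is
\[
\min(p,1-p)^2\le K\Big(\sqrt{G\la^{2/3}}+G\la^{2/3}\Big),
\]
which is the required bound on $G$.

\medskip
(ii) Put $P=\la^{-1/3}$, so that $1/(\la P)=P^2$. Each period now consists of a deterrence window of length
$(1-p)P$ followed by a tolerance window of length $pP$. Let $\chi$ be the indicator of the tolerance windows, and
let $\tilde\ell$ be the periodic solution of
\begin{equation}
\label{tilde}
d\tilde\ell/dt=r(\tilde\ell-1)-\al\chi .
\end{equation}
Its mean over a period is $\ell_p$, and $\tilde\ell=\ell_p+O(P)$.

In the tolerance windows put $b=0$. In a deterrence window put
\[
b=\al/\tilde\ell(t)+K_1P^2-sx_H,
\]
except for a final raid of length $K_2/\la$, in which $b=M$. The constants $K_1,K_2$ are chosen below.
For large $\la$ this rule takes values in $[0,M]$, because $s<\al/\ell_p<M$.

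Fix $\de>0$ with $s(\ell_p+\de)<\al$. Consider a tolerance window in which $\ell\le\ell_p+\de$. There $\phi$ is
bounded below by a positive constant, so $z>0$ except on a final piece of length $O(1/\la)$. By \eqref{veq},
\eqref{cv} and \eqref{zeq}, and since $z\le\al$, the integrals over this window satisfy
\begin{equation}
\label{tol}
\int h\,dt=O(1/\la),\qquad \int|\al-z^+|\,dt=O(1/\la).
\end{equation}

The difference $\zeta=\ell-\tilde\ell$ obeys
\begin{equation}
\label{zeta}
\dot\zeta=r\zeta+\al\chi-z^++O(1/\la).
\end{equation}
Suppose $\zeta(t)<0$. Integrate \eqref{zeta} from $t$ to the next zero of $\zeta$, or to $T$ if there is none.
Estimate \eqref{tol} applies to all tolerance windows met on the way, so $\zeta(t)\ge-Ke^{-r(T-t)}-KP^2$. Thus
\[
L\ge\tilde\ell-KP^2\quad\text{on }[0,T-\la],
\]
with $K$ independent of $K_1$ and $K_2$.

Consider the periods contained in $[0,T-\la]$. For large $K_1$ we have $\phi<0$ in their deterrence windows.
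In the raids $\phi\le-(M-\al)/2$, because $L\ge1$ there. For large $K_2$, formula \eqref{zrep} gives $z<0$ at the
start of each raid, and hence in the whole preceding part of the deterrence window. So $z^+\le\al\chi$ outside the
raids. Now \eqref{zeta} gives $\zeta\le KP^2$ on $[0,T-2\la]$, and \eqref{tol} holds for all periods in that
interval.

In each of these periods the integrals of $(1-\chi)c$ and of $\chi h$ are $O(1/\la)$, and therefore so is the
integral of $ac$. Since $T\ge\la^2$, we obtain
\[
\av c\le p+KP^2,\qquad \av{1-m}=\av{ac}/r+O(1/T)\le KP^2 .
\]
Using $1-h=1-m+c$, we also obtain
\[
\av b\le\av{(1-\chi)(\al/\tilde\ell-s)}+KP^2 .
\]
By \eqref{tilde},
\[
\frac{\al(1-\chi)}{\tilde\ell}=\frac{r+\al}{\tilde\ell}-r+\frac d{dt}\log\tilde\ell .
\]
The mean of $1/\tilde\ell$ over a period is $1/\ell_p+O(P^2)$. Hence $\av b\le\Psi_s(p)+KP^2$.

All the constants are locally uniform in $p$. Applying the construction with $p-KP^2$ in place of $p$ gives
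$\av c\le p$ and changes the bound on $\av b$ by $O(P^2)$. \qed

\begin{thebibliography}{99}

\bibitem{ACDL} A. Aurell, R. Carmona, G. Dayanikli and M. Lauri\`ere. Optimal incentives to mitigate epidemics:
a Stackelberg mean field game approach. SIAM J. Control Optim. 60 (2022). arXiv:2011.03105.

\bibitem{BS} G. S. Becker and G. J. Stigler. Law enforcement, malfeasance, and compensation of enforcers.
J. Legal Studies 3 (1974), 1--18.

\bibitem{CW} R. Carmona and P. Wang. Finite-state contract theory with a principal and a field of agents.
Management Science 67 (2021).

\bibitem{EPT} J. Eeckhout, N. Persico and P. E. Todd. A theory of optimal random crackdowns.
Amer. Econ. Rev. 100 (2010), 1104--1135.

\bibitem{EMP} R. Elie, T. Mastrolia and D. Possama\"{\i}. A tale of a principal and many, many agents.
Math. Oper. Res. 44 (2019), 440--467.

\bibitem{HS} J. Hofbauer and G. Sorger. Perfect foresight and equilibrium selection in symmetric potential games.
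J. Econ. Theory 85 (1999), 1--23.

\bibitem{HMC} M. Huang, R. P. Malham\'e and P. E. Caines. Large population stochastic dynamic games: closed-loop
McKean--Vlasov systems and the Nash certainty equivalence principle. Commun. Inf. Syst. 6 (2006), 221--252.

\bibitem{KK} M. Kleiman and B. Kilmer. The dynamics of deterrence. Proc. Natl. Acad. Sci. USA 106 (2009),
14230--14235.

\bibitem{KM} V. N. Kolokoltsov and O. A. Malafeyev. Mean-field-game model of corruption.
Dyn. Games Appl. 7 (2017), 34--47. arXiv:1507.03240.

\bibitem{KM2} V. N. Kolokoltsov and O. A. Malafeyev. Corruption and botnet defense: a mean field game approach.
Int. J. Game Theory 47 (2018), 977--999. arXiv:1607.07350.

\bibitem{LL} J.-M. Lasry and P.-L. Lions. Mean field games. Japan. J. Math. 2 (2007), 229--260.

\bibitem{MM} A. Matsui and K. Matsuyama. An approach to equilibrium selection. J. Econ. Theory 65 (1995), 415--434.

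\bibitem{Mu} S. M\"uller. Singular perturbations as a selection criterion for periodic minimizing sequences.
Calc. Var. Partial Differential Equations 1 (1993), 169--204.

\bibitem{Ne} B. A. Neumann. Stationary equilibria of mean field games with finite state and action space.
Dyn. Games Appl. 10 (2020). arXiv:1901.08803.

\bibitem{NeS} B. A. Neumann and F. T. Seifried. Finite state mean field games with common shocks.
arXiv:2404.08316.

\bibitem{NS} P. Niehaus and S. Sukhtankar. Corruption dynamics: the golden goose effect.
Amer. Econ. J.: Economic Policy 5 (2013), no. 4, 230--269.

\end{thebibliography}

\end{document}
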